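# MAJORITY VOTING IN MULTI-AGENT BANDITS AND THE $L^1$ GAP OF THE NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks which property of a network determines the regret of `d-UER`, the bandit algorithm of Shahrampour, Rakhlin and Jadbabaie in which $N$ players gossip their rewards and elect a common arm. The known bound involves the spectral gap. We replace it by an *$L^1$ gap* $\kappa$, which measures disagreement by mean absolute deviation instead of standard deviation. Consider any symmetric positive semidefinite gossip matrix, any horizon $T$, and a fixed number $K\ge3$ of arms. We prove that the worst-case regret of `d-UER`, optimized over all confidence bounds that are nonincreasing in the number of plays, has exact order $\sqrt{T/N}+1/\kappa_T$, where $\kappa_T$ is a finite-horizon version of $\kappa$. The second term can stay bounded while the inverse spectral gap and the diameter grow polynomially in $N$. On connected networks of this kind, a tuned momentum term reduces the network penalty to $O(\kappa^{-1/2})$ for fixed $K$, with no factor $\log N$. We also show that the characterization fails for two arms.

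***Index Terms***— Multi-armed bandits, multi-agent networks, voting, gossip, Poincaré inequalities.

## 1. INTRODUCTION

In a cooperative multi-armed bandit (MAB), several players learn about the same arms and share their observations over a network. Regret bounds for this problem usually have two parts: the regret of a learner who sees all the data, and a penalty for the time that information takes to spread. For gossip algorithms, the penalty is customarily expressed through the spectral gap $\gamma$ of the network.

Shahrampour, Rakhlin and Jadbabaie [1] introduced a model with an unusual feature. The players, whose tastes differ, hold an election in every round, and everybody plays the winner. Their algorithm, `d-UER`, combines gossip with `UCB1` [2]. For fixed arms and small $\gamma$, the network terms in their bound have order $N\log N/\gamma$ and $(\log N/\gamma)^2$. In their experiments, networks with larger spectral gaps have smaller regret.

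The spectral gap, however, can be ruined by a handful of remote players, and a handful of players cannot carry an election. Nor can they simply be ignored, because their rewards count towards the objective. We therefore ask: *when decisions are made by vote, which property of the network determines the regret?*

The answer is the $L^1$ gap. For positive semidefinite gossip matrices and a fixed number $K\ge3$ of arms, we determine the worst-case regret of the best-tuned `d-UER` up to constant factors, on each individual network and at each horizon (Theorem 2). We also improve the gap-dependent bound of [1] and show that `d-UER` can be run without any network parameter (Theorem 3). Adding momentum replaces the penalty by its square root (Theorem 4). Finally, examples show that the spectral gap can rank two networks in the wrong order, and that a third arm can raise the regret from a constant to order $N$.

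**Related Work:** The closest work is [1]. Landgren et al. [3] use the same running-consensus estimator for player-independent rewards. In that setting, Martínez-Rubio et al. [4] accelerate gossip and obtain the network factor $\log N/\sqrt\gamma$, the best we know of for stochastic bandits with gossip. Player-dependent rewards are studied in [5, 6], adversarial rewards in [7], and lower bounds in [8]. In all of [3–8], each player pulls an arm of her own. Our factor $1/\sqrt\kappa$ for the voting model is at most $1/\sqrt\gamma$ and can be polynomially smaller, although our penalty is quadratic in $K$. We know of no earlier network-dependent lower bound for `d-UER`.

Several ingredients are classical. The numbers $\delta(s)$ below are cut norms [9], and up to a constant they are Rosenblatt's mixing coefficients [10]. Röckner and Wang [11] relate decay of this type to weak Poincaré inequalities. Our lower bound borrows the idea of an equilibrium measure from potential theory. Confidence bounds proportional to $1/n$ appear in [12], momentum for averaging appears in [13], and our two-arm example uses the median-voter effect [14].

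**Notation**

| | |
|---|---|
| $\langle x,y\rangle$ | The normalized inner product $\frac1N\sum_i x_iy_i$ |
| $\bar x$, $\mathrm{Var}(x)$ | The mean and variance of the entries of $x$ |
| $\Vert x\Vert_1$ | The mean absolute value of the entries of $x$ |
| $\pi(S)$ | The fraction of players in the set $S$ |
| $J$ | The $N\times N$ matrix with all entries $1/N$ |
| $\Vert M\Vert_\square$ | The maximum of $\langle y,Mx\rangle$ over $x,y\in[-1,1]^N$ |

## 2. PROBLEM FORMULATION

We use the model of [1], with $N\ge2$ players and $K\ge2$ arms. The rewards $X_{i,t}(k)\in[0,1]$ are independent across players, arms and rounds, and their laws do not change with time. An *instance* is a choice of these laws. The value of arm $k$ is $\mu(k):=\frac1N\sum_i\mathbb E[X_{i,t}(k)]$. In the analysis, arm 1 denotes a best arm, $\Delta_k:=\mu(1)-\mu(k)$, and $\Delta_{\min}$ is the smallest positive gap.

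In round $t$, each player votes for one arm. An arm $I_t$ with the most votes is played, and player $i$ observes $X_{i,t}(I_t)$. The network regret is

$$\mathbf R_T:=\sum_{t=1}^T\mathbb E[\Delta_{I_t}].$$

As in [1], the players start with one free sample of each arm.

**Network Structure:** Communication is described by a symmetric, doubly stochastic matrix $W$. Its spectral gap is $\gamma:=1-\sigma_2(W)$, where $\sigma_2$ is the second largest singular value. We call $W$ *lazy* if it is positive semidefinite. This holds when all diagonal entries are at least $1/2$, so it can be arranged by passing to $(I+W)/2$. Connectivity is assumed only where stated.

For $g\in\mathbb R^N$ and $T\in\{1,2,\dots,\infty\}$, let

$$\mathcal E(g):=\langle g,(I-W)g\rangle=\frac1{2N}\sum_{i,j}[W]_{ij}(g_i-g_j)^2,\qquad \mathcal E_T(g):=\mathcal E(g)+\frac{\mathrm{Var}(g)}T .$$

For lazy $W$, the spectral gap is the minimum of $\mathcal E(g)/\mathrm{Var}(g)$. We define the *$L^1$ gap* by

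$$\kappa_T:=\min_{g\text{ nonconstant}}\frac{\mathcal E_T(g)}{\|g-\bar g\|_1^2},\qquad \kappa:=\kappa_\infty. \tag{1}$$

Since $\|g-\bar g\|_1^2\le\mathrm{Var}(g)$, we have $\kappa_T\ge\kappa\ge\gamma$ and $\kappa_T\ge1/T$.

## 3. THE REGRET OF DISTRIBUTED UPPER ESTIMATED REWARD

We state `d-UER` with its confidence bound left open. A *tuning* is a family of real numbers $C_{i,t}(n)$ that is nonincreasing in $n$. It may depend on $W$, $K$ and $T$, and it may differ between players. We omit the index $i$ when it does not. Ties may be broken by any rule that does not see future rewards.

> **Algorithm 1** `d-UER` [1] with a general tuning
>
> For each arm $k$, store the free samples in $\psi_1(k)\in[0,1]^N$, and set $\phi_0(k)=0$, $n_0(k)=1$.
>
> For $t=1,\dots,T$:
>
> 1. Gossip: $\phi_t(k)=W\phi_{t-1}(k)+\psi_t(k)$ for each $k$.
> 2. Player $i$ votes for an arm maximizing $\phi_{i,t}(k)/n_{t-1}(k)+C_{i,t}(n_{t-1}(k))$.
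> 3. An arm $I_t$ with the most votes is played.
> 4. Set $n_t(k)=n_{t-1}(k)+\mathbf 1\{I_t=k\}$ and $\psi_{i,t+1}(k)=X_{i,t}(k)\mathbf 1\{I_t=k\}$.

The analysis in [1] controls the gossip error of every player. We only need its average over the supporters of the winning arm, which is measured by

$$\delta(s):=\|W^s-J\|_\square,\qquad \Gamma_T:=\sum_{0\le s<T}\delta(s).$$

We have $8/9\le\delta(0)\le1$ and $\delta(s)\le\sigma_2(W)^s$, so $\Gamma_\infty\le1/\gamma$. Each term of $\Gamma_T$ has its own worst-case vectors. Nevertheless, the whole sum is captured by the single variational problem (1).

**Lemma 1.** *For every lazy $W$ and every $T\le\infty$,*

$$\frac1{\kappa_T}\le\Gamma_T\le\frac{775}{\kappa_T}.$$

*Proof.* See Section 5.1. □

Let $\mathbf R_T^*(W,K)$ be the infimum over tunings of the supremum over instances of the regret of Algorithm 1.

**Theorem 2.** *For each $K\ge3$ there is a constant $c_K>0$, depending only on $K$, such that for every $N\ge2$, every lazy $W$ and every finite $T$,*

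$$c_K\left(\sqrt{\frac TN}+\frac1{\kappa_T}\right)\le\mathbf R_T^*(W,K)\le\sqrt{\frac{KT}{2N}}+2K^2\Gamma_T+K .$$

*Hence, for fixed $K\ge3$, $\mathbf R_T^*(W,K)$ has order $\sqrt{T/N}+1/\kappa_T$. The upper bound also holds for $K=2$ and without laziness.*

*Proof.* See Sections 5.2 and 5.3. □

The network part of the lower bound is proved with deterministic rewards, so it is caused entirely by differences of taste. We do not determine the sharp dependence on $K$.

We next give gap-dependent bounds. Write

$$c_t(n):=\sqrt{\frac{2\log t}{Nn}},\qquad \mathbf S_T:=\sum_{k:\Delta_k>0}\frac{32\log T}{N\Delta_k}.$$

**Theorem 3.** *Let $K\ge2$, and let $W$ be any symmetric, doubly stochastic matrix.*

*(a) With the tuning of [1], $C_t(n)=\sqrt{2\log t\,\big(\frac1{Nn}+\frac{2d}{n^2}\big)}$, and any $d\ge0$,*

$$\mathbf R_T\le\mathbf S_T+8K\sqrt{d\log T}+4K\Gamma_T\left(K+\log\frac{4K\Gamma_T}{\Delta_{\min}}\right)+2K .$$

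*(b) With $C_t(n)=c_t(n)+K\Gamma_T/n$, we have $\mathbf R_T\le\mathbf S_T+8K^2\Gamma_T+2K$.*

*Proof.* See Section 5.2. □

The guarantee in [1] requires $d$ to exceed a mixing quantity of the network, and it contains a term $Nd$. Part (a) permits $d=0$, in which case the tuning uses nothing about the network except its size.

The lower bound of Theorem 2 concerns the gossip step of Algorithm 1, and it can be beaten by changing that step. Replace it by

$$\phi_t=W\phi_{t-1}+\beta(\phi_{t-1}-\phi_{t-2})+\psi_t-\beta\psi_{t-1}, \tag{2}$$

with $\phi_{-1}=\psi_0=0$. Each player still sends $K$ numbers per round to her neighbors.

**Theorem 4.** *Let $K\ge2$, let $W$ be lazy and connected, and let $G\ge\max\{4,\Gamma_\infty\}$. Use (2) with $\beta=(1-G^{-1/2})^2$ and $C_t(n)=c_t(n)+19K\sqrt G/n$. Then, for all $T$,*

$$\mathbf R_T\le\mathbf S_T+152K^2\sqrt G+2K .$$

*Proof.* See Section 5.4. □

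By Lemma 1, the choice $G=\max\{4,775/\kappa\}$ gives the penalty $O(K^2/\sqrt\kappa)$. If only the spectral gap is known, $G=\max\{4,1/\gamma\}$ gives $O(K^2/\sqrt\gamma)$.

## 4. EXAMPLES

### 4.1. The Impact of a Remote Minority

Attach a path of $L\le N/2$ players to one vertex of a 3-regular expander on the other $N-L$ players. Give each edge weight $1/8$ and put the remaining weight on the diagonal. The diameter is at least $L$. Using the distance from the expander as a test function gives $\gamma=O(L^{-2})$.

Given $g$, let $a$ be its mean on the expander. Expansion gives $\sum(g_i-a)^2=O(N\mathcal E(g))$, where the sum runs over the expander. On the path, Cauchy–Schwarz then gives $|g_i-a|=O(\sqrt{LN\mathcal E(g)})$. Since $\|g-\bar g\|_1\le2\|g-a\|_1$,

$$1/\kappa=O(1+L^3/N).$$

Take $L$ of order $N^{1/3}$, and compare this network with the lazy walk on a four-dimensional torus. On the torus, a cosine of one coordinate shows that $\gamma$, $\kappa$ and $\kappa_N$ all have order $N^{-1/2}$. For fixed $K\ge3$ and $T=N$, Theorem 2 gives the following.

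| Network | $1/\gamma$ | $1/\kappa$ | $\mathbf R_N^*$ |
|---|---|---|---|
| Expander with a path | $\Omega(N^{2/3})$ | $\Theta(1)$ | $\Theta(1)$ |
| Four-dimensional torus | $\Theta(N^{1/2})$ | $\Theta(N^{1/2})$ | $\Theta(N^{1/2})$ |

The torus has the larger spectral gap and the smaller diameter, yet its regret is polynomially larger.

### 4.2. The Impact of a Third Arm

Let $N=2m+1$, with two communities of $m$ players and one mediator. The mediator has self-weight $1/2$ and weight $1/(4m)$ with every other player. All weights within a community, including self-weights, equal $(1-\frac1{4m})/m$. There are no other links.

**Proposition 5.** *This matrix is lazy, $\mathbf R_N^*(W,2)\le15$, and $\mathbf R_N^*(W,3)=\Omega(N)$.*

*Proof.* See Section 5.5. □

With two arms, the mediator hears both communities and casts the deciding vote whenever they disagree. Thus the restriction $K\ge3$ in Theorem 2 is necessary.

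## 5. APPENDIX

We use the following fact throughout. If $M$ and $A$ are symmetric and $-A\preceq M\preceq A$, then polarization gives $2\langle y,Mx\rangle\le\langle x,Ax\rangle+\langle y,Ay\rangle$. Consequently,

$$\|M\|_\square\le\|A\|_\square=\max_{x\in[-1,1]^N}\langle x,Ax\rangle. \tag{3}$$

In particular, $\delta$ is nonincreasing when $W$ is lazy.

### 5.1. Proof of Lemma 1

The case $T=\infty$ follows by monotone limits, so let $T$ be finite. Put $Q:=\sum_{s<T}(W^s-J)$. For $\lambda\in[0,1]$, the inequality $\lambda^T\le(1+T(1-\lambda))^{-1}$ gives $\sum_{s<T}\lambda^s\ge(1-\lambda+1/T)^{-1}$. Cauchy–Schwarz in an eigenbasis of $W$ then yields

$$\langle x,g-\bar g\rangle^2\le\langle x,Qx\rangle\,\mathcal E_T(g)\qquad\text{for all }x,g. \tag{4}$$

Taking $x=\mathrm{sign}(g-\bar g)$ proves $1/\kappa_T\le\Gamma_T$.

For the other direction, let $t$ range over those of $2,4,8,\dots$ that are at most $T$, and put $A:=\sum_t t\,\delta(t)$. Monotonicity gives $\Gamma_T\le2+A$. By (3), choose $x_t\in[-1,1]^N$ with $\langle x_t,(W^t-J)x_t\rangle=\delta(t)$, and set

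$$g_t:=(W^{t/2}-J)x_t .$$

This vector has mean zero, entries in $[-2,2]$, and variance $\delta(t)$. From $\lambda^t(1-\lambda)\le2\lambda^{t/2}/t$ and $t\le T$, we get $\mathcal E_T(g_t)\le3\delta(t/2)/t$.

Combine the time scales into $g:=\sum_t\varepsilon_t\,t\,g_t$, where the $\varepsilon_t$ are independent uniform signs. Then

$$\mathbb E\,\mathcal E_T(g)\le3\sum_t t\,\delta(t/2)\le6(1+A).$$

For a player $i$, let $M_i:=\max_t t|g_t(i)|$. Jensen's inequality gives $\mathbb E|g(i)|\ge M_i$. Summing two geometric series, split at $t=M_i/2$, gives

$$\sum_t t\,g_t(i)^2\le\sum_t\min\{4t,\;M_i^2/t\}\le8M_i .$$

The left side averages to $A$ over the players, so $\mathbb E\|g\|_1\ge A/8$. By (1),

$$\kappa_T(A/8)^2\le\kappa_T\,\mathbb E\|g\|_1^2\le6(1+A).$$

Therefore $A\le\max\{1,768/\kappa_T\}$.

Finally, take a vector $f\in\{\pm1\}^N$ that is as balanced as possible. It satisfies $\|f-\bar f\|_1=\mathrm{Var}(f)\ge8/9$ and $\mathcal E_T(f)\le2\mathrm{Var}(f)$. Hence $\kappa_T\le9/4$, and $\Gamma_T\le3+768/\kappa_T\le775/\kappa_T$. □

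### 5.2. The Upper Bounds

Let $\mathcal A_t(k)\subseteq\{0,\dots,t-1\}$ be the set of ages of the samples of arm $k$ in round $t$. That is, $s\in\mathcal A_t(k)$ when $\psi_{t-s}(k)$ holds a sample. Then

$$\phi_t(k)=\sum_{s\in\mathcal A_t(k)}W^s\psi_{t-s}(k). \tag{5}$$

Abbreviate $n_k:=n_{t-1}(k)=|\mathcal A_t(k)|$. Let $m_k$ be the average of all $Nn_k$ rewards in these samples, and put

$$E_t(k):=K\sum_{s\in\mathcal A_t(k)}\delta(s)\le E:=K\Gamma_T .$$

The set $V$ of players who vote for the winner has $\pi(V)\ge1/K$. For $x\in[0,1]^N$, the average of $(W^s-J)x$ over $V$ is therefore at most $K\delta(s)$ in absolute value. Every member of $V$ ranks the winner at least as high as arm 1. Averaging these comparisons shows that, when $I_t=k$,

$$m_k+C_t(n_k)+\frac{E}{n_k}\ \ge\ m_1+C_t(n_1)-\frac{E_t(1)}{n_1}. \tag{6}$$

This holds for every realization of the rewards.

Let $Y_j(k)$ be the average over players of the $j$-th sample of arm $k$. These variables are i.i.d. in $j$, with mean $\mu(k)$. By Hoeffding's lemma they are sub-Gaussian with variance proxy $1/(4N)$.

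**Upper bound in Theorem 2.** Use $C_t(n)=(E+B)/n$, with $B>0$ chosen below. Define

$$D:=\sup_{n\ge1}\frac1n\Big(\sum_{j\le n}(\mu(1)-Y_j(1))-B\Big)_+ .$$

For $y>0$, the process $\exp\big(8Ny\sum_{j\le n}(\mu(1)-Y_j(1)-y)\big)$ is a supermartingale. Ville's inequality gives $\mathbb P(D>y)\le e^{-8NBy}$, so $\mathbb ED\le1/(8NB)$.

The right side of (6) is at least $\mu(1)-D$. Suppose arm $k$ is elected $n=n_T(k)-1$ times. At its last election it has $n$ samples, and (6) gives

$$n\Delta_k\le\sum_{j\le n}(Y_j(k)-\mu(k))+2E+B+nD .$$

This also holds when $n=0$. The sum on the right is at most $1+\sum_{j\le n_T(k)}(Y_j(k)-\mu(k))$. The latter sum has expectation zero, because each election precedes the reward it produces. Adding over arms,

$$\mathbf R_T\le K(2E+B+1)+\frac T{8NB}.$$

With $B=\sqrt{T/(8KN)}$, we obtain

$$\mathbf R_T\le\sqrt{KT/(2N)}+K(2E+1), \tag{7}$$

which is the claimed bound. □

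**Proof of Theorem 3.** Both tunings satisfy

$$c_t(n)+b_-/n\le C_t(n)\le c_t(n)+b_+/n\qquad(t\le T).$$

In (a), take $b_-=0$ and $b_+=2\sqrt{d\log T}$. In (b), take $b_-=b_+=E$.

Call round $t$ *typical* if $m_1\ge\mu(1)-c_t(n_1)$ and $m_k\le\mu(k)+c_t(n_k)$ for all $k\ge2$. By Hoeffding's inequality and a union bound over arms and counts, round $t$ is atypical with probability at most $Kt^{-3}$. Atypical rounds therefore cost at most $2K$.

In a typical round with $I_t=k$ and $\Delta_k>0$, inequality (6) gives

$$\Delta_k\le2c_T(n_k)+\frac{b_++E}{n_k}+u_t,\qquad u_t:=\frac{(E_t(1)-b_-)_+}{n_1}.$$

Hence at least one of the following holds:

$$n_k\le\frac{32\log T}{N\Delta_k^2},\qquad n_k\le\frac{4(b_++E)}{\Delta_k},\qquad \Delta_k\le4u_t .$$

The count $n_k$ increases at each election of $k$. So the first two alternatives cost at most $\mathbf S_T+4(K-1)(b_++E)$ in total. In (b) we have $u_t=0$, and thus

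$$\mathbf R_T\le\mathbf S_T+8KE+2K. \tag{8}$$

In (a), the third alternative requires $n_1\le n^*:=4E/\Delta_{\min}$. When the $j$-th sample of arm 1 has age $s$, it contributes at most $K\delta(s)/j$ to $u_t$. It has each age at most once. These rounds therefore cost at most

$$4\sum_{j\le n^*}\frac Ej\le4E(1+\log n^*).$$

Adding the contributions proves (a). □

### 5.3. The Lower Bound in Theorem 2

Fix a tuning. It suffices to obtain each of the two terms on some instance.

**The statistical term.** This is the standard two-point argument. Give all players Bernoulli rewards with means $\frac12+\epsilon$ and $\frac12-\epsilon$ on two arms, in either order, and reward zero on the other arms. Take $\epsilon=1/(12\sqrt{NT})$. The relative entropy between the two laws of all observations is at most $22\epsilon^2N(T+2)\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The two regrets thus sum to at least $\epsilon T$.

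**The network term.** All rewards are now deterministic, and the argument holds for every resolution of ties. Put

$$\Lambda:=1/\kappa_T\le T,\qquad\eta:=1/(4K).$$

An arm that receives at most a fraction $3\eta$ of the votes cannot win.

We first dispose of bounded $\Lambda$. Divide the players into two sets, each of size at least $N/3$. Let the reward vectors of arms 2 and 3 be the indicators of these sets. Let arm 1 pay $5/6$ to everybody, and let the other arms pay zero. Nobody votes for arm 1 in the first round, so $\mathbf R_T\ge1/6$. We may therefore assume $\Lambda\ge512/\eta^5$.

Let $f$ attain the minimum in (1), and let $m$ be a median of $f$. Since $\|f-\bar f\|_1\le2\|f-m\|_1$, one of $(f-m)_+$ and $(m-f)_+$ has mean at least $\|f-\bar f\|_1/4$. Applying a 1-Lipschitz function entrywise does not increase $\mathcal E_T$. After rescaling, we obtain a vector $g$ with

$$g\ge0,\qquad\bar g=1,\qquad\pi\{g=0\}\ge\tfrac12,\qquad\mathcal E_T(g)\le16/\Lambda .$$

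***Case 1: $\pi\{g>1/2\}\le\eta$.*** We construct a best arm that almost everybody underestimates for as long as it keeps being played.

Let $Z:=\{g\le1/2\}$. Let $\mathcal X$ be the set of $x\in[0,1]^N$ that vanish outside $Z$ and have $\bar x=\eta$. This set is nonempty, compact and convex. Each $x\in\mathcal X$ satisfies $\langle x,\bar g-g\rangle\ge\eta/2$, so (4) gives

$$\langle x,Qx\rangle\ge\eta a,\qquad a:=\eta\Lambda/64 .$$

Choose $x$ to minimize $\langle x,Qx\rangle$ over $\mathcal X$. First-order optimality gives

$$\langle y,Qx\rangle\ge\langle x,Qx\rangle\ge\eta a\qquad\text{for all }y\in\mathcal X .$$

The set $S:=\{i\in Z:(Qx)_i<a\}$ has $\pi(S)<\eta$, since otherwise $y=\eta\mathbf 1_S/\pi(S)$ would violate this inequality. Thus

$$(Qx)_i\ge a\quad\text{for all but a fraction }2\eta\text{ of the players.} \tag{9}$$

Let arm 1 pay $1-x_i$ to player $i$, so that $\mu(1)=1-\eta$. Let every other arm pay $1-\eta-\Delta$ to everybody, where $\Delta:=a/(2T)\le\eta/128$. Put $\epsilon:=\eta^2/(2\cdot10^5)$. We claim that arm 1 loses more than $\epsilon^4T$ elections. This gives $\mathbf R_T\ge\epsilon^4a/2$, as required.

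Suppose the claim is false. Define

$$M_t:=\sum_{s<T,\ s\notin\mathcal A_t(1)}(W^s-J),\qquad w_s:=\langle x,(W^s-J)x\rangle .$$

The numbers $w_s$ are nonnegative and nonincreasing, and $\sum_{s<T}w_s\le\Gamma_T$.

Consider the last $L:=\lceil\epsilon^2T\rceil$ rounds. For such a round $t$ and for $s\le T-L$, the age $s$ is missing from $\mathcal A_t(1)$ only if arm 1 lost round $t-s-1$. Each such $s$ is therefore missing in at most $\epsilon^4T$ of these rounds. The remaining $L-1$ values of $s$ carry total weight at most $(L-1)\Gamma_T/T$. The average of $\langle x,M_tx\rangle$ over the last $L$ rounds is thus at most

$$\left(\frac{\epsilon^4T}L+\frac{L-1}T\right)\Gamma_T\le2\epsilon^2\Gamma_T .$$

Arm 1 wins at least half of these rounds, so it wins some round $t$ among them with $\langle x,M_tx\rangle\le4\epsilon^2\Gamma_T$. Since $0\preceq M_t\preceq Q$, Cauchy–Schwarz with $y=\mathrm{sign}(M_tx)$ and Lemma 1 give

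$$\|M_tx\|_1=\langle y,M_tx\rangle\le\sqrt{\Gamma_T\cdot4\epsilon^2\Gamma_T}\le1550\,\epsilon\Lambda\le\eta a/2 .$$

By Markov's inequality, $(M_tx)_i<a/2$ for all but a fraction $\eta$ of the players. Combining this with (5), (9) and $n_1\le T$, all but a fraction $3\eta$ of the players have

$$\frac{\phi_{i,t}(1)}{n_1}=1-\eta-\frac{(Qx-M_tx)_i}{n_1}<1-\eta-\Delta=\frac{\phi_{i,t}(2)}{n_2}.$$

Also $t-1\ge T-L\ge2\epsilon^4T$, so $n_1\ge n_2$ and $C_{i,t}(n_1)\le C_{i,t}(n_2)$. None of these players votes for arm 1. This contradicts its victory in round $t$.

***Case 2: $\pi\{g>1/2\}>\eta$.*** We construct two camps, each of which rejects the best arm in favor of its own.

Divide $(0,1/2]$ into $1/\eta$ intervals of length $\eta/2$. One of them, say $(u,u+\eta/2]$, contains $g_i$ for at most a fraction $\eta$ of the players. Put

$$x:=\min\{1,\;2(g-u)_+/\eta\}.$$

Then $x_i\in\{0,1\}$ for all but a fraction $\eta$ of the players. Moreover, $\eta<\bar x\le1/2$ and $\mathcal E(x)\le64/(\eta^2\Lambda)$.

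Give arm 2 the reward vector $x$ and arm 3 the reward vector $1-x$. Let arm 1 pay $1-\eta/2$ to everybody, and let the other arms pay zero. Arm 1 is best, and every other arm has gap at least $\eta/2$.

Let $L:=\lfloor\eta^5\Lambda/256\rfloor$, so that $\eta^5\Lambda/512\le L\le T$. Telescoping and Cauchy–Schwarz give, for each player,

$$\max_{s\le L}(W^sx-x)_i^2\le L\sum_{s<L}\big(W^s(I-W)x\big)_i^2 .$$

Since $\sum_s\lambda^{2s}(1-\lambda)^2\le1-\lambda$ on $[0,1]$, the right side averages to at most $L\mathcal E(x)\le\eta^3/4$. By Markov's inequality, all but a fraction $2\eta$ of the players satisfy both

$$x_i\in\{0,1\}\qquad\text{and}\qquad\max_{s\le L}|(W^sx-x)_i|<\eta/2 .$$

By (5), each such player estimates arm 2 or arm 3 strictly above $1-\eta/2$ throughout the first $L$ rounds, whatever has been played.

During these rounds, arm 1 can therefore win only when $n_1<\max\{n_2,n_3\}$. Its wins never outnumber its losses, so it loses at least $L/2$ elections. Hence $\mathbf R_T\ge\eta L/4\ge\eta^6\Lambda/2048$. □

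### 5.4. Proof of Theorem 4

Under (2), formula (5) holds with $W^s$ replaced by $p_s(W)$, where

$$p_0(\lambda)=1,\qquad p_1(\lambda)=\lambda,\qquad p_{s+1}=(\lambda+\beta)p_s-\beta p_{s-1}.$$

Note that $p_s(1)=1$. The derivations of (6) and (8) apply unchanged with any $E\ge K\sum_s\|p_s(W)-J\|_\square$. It suffices to bound this sum by $19\sqrt G$.

Put $\theta:=G^{-1/2}\le1/2$ and $h:=1-\lambda\in[0,1]$. Let $z_1,z_2$ be the roots of $z^2-(\lambda+\beta)z+\beta$. Then

$$p_s(\lambda)=z_1^s+(\lambda-z_1)\sum_{j=0}^{s-1}z_1^jz_2^{s-1-j}.$$

If $h\ge\theta^2$, the roots are $(1-\theta)e^{\pm i\omega}$ with $\omega\in[0,\pi/2]$. Here $|\lambda-z_1|^2=\beta h$ and $\sin^2\omega\ge1-\cos\omega\ge(h-\theta^2)/2$. Treating $h\ge2\theta^2$ and $h<2\theta^2$ separately,

$$|p_s(\lambda)|\le(1-\theta)^s\Big(1+\sqrt h\,\min\Big\{s,\frac1{\sin\omega}\Big\}\Big)\le e^{-\theta s}(3+2\theta s)\le4e^{-\theta s/2}.$$

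If $h<\theta^2$, the roots are real, with $\beta\le z_2\le z_1\le1$ and $(1-z_1)(1-z_2)=h$. Hence $1-z_1\ge h/(2\theta)$. Since $\lambda-z_1=z_2(1-z_1)$,

$$0\le p_s(\lambda)\le z_1^s\big(1+s(1-z_1)\big)\le2e^{-s(1-z_1)/2}\le2e^{-sh/(4\theta)}.$$

Let $H(u):=\|e^{-u(I-W)}-J\|_\square$. By (3), $H$ is nonincreasing and

$$\|p_s(W)-J\|_\square\le4e^{-\theta s/2}+2H\big(s/(4\theta)\big).$$

Expanding the exponential gives $H(u)\le\sum_je^{-u}u^j\delta(j)/j!$, so $\int_0^\infty H(u)\,du\le\Gamma_\infty$. Summing over $s$,

$$\sum_{s\ge0}\|p_s(W)-J\|_\square\le6+\frac8\theta+8\theta\Gamma_\infty\le19\sqrt G .\qquad\square$$

### 5.5. Proof of Proposition 5

Let $\chi$ equal $1$ on one community, $-1$ on the other, and $0$ at the mediator. The mean-zero vectors split into three eigenspaces of $W$:

- multiples of $\chi$, with eigenvalue $1-\frac1{4m}$;
- mean-zero vectors that are constant away from the mediator, with eigenvalue $\frac12-\frac1{4m}$;
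- vectors that vanish at the mediator and sum to zero on each community, with eigenvalue $0$.

Thus $W$ is lazy. Testing with $\chi$ gives $\delta(s)\ge\frac23(1-\frac1{4m})^s\ge\frac13$ for $s<N$. Hence $\Gamma_N\ge N/3$, and the claim for three arms follows from Lemma 1 and Theorem 2.

For $x\in[0,1]^N$, the components of $x$ in the second and third eigenspaces have entries in $[-1,1]$. Summing over ages in (5) gives

$$\phi_{i,t}(k)=n_km_k+a_t(k)\chi_i+r_{i,t}(k),\qquad|r_{i,t}(k)|\le3,$$

for some scalars $a_t(k)$.

With two arms, the winner has at least $m+1$ supporters. They include the mediator or a member of each community. Take the mediator's comparison of the two arms in the first case, and the average of those two members' comparisons in the second. The terms in $\chi$ vanish, so (6) holds with both $E$ and $E_t(1)$ replaced by $3$. With the corresponding tuning, (7) gives $\mathbf R_T\le\sqrt{T/N}+14$, which equals $15$ at $T=N$. □

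## 6. REFERENCES

[1] S. Shahrampour, A. Rakhlin, and A. Jadbabaie, "Multi-armed bandits in multi-agent networks," in *IEEE ICASSP*, 2017.

[2] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, 2002.

[3] P. Landgren, V. Srivastava, and N. E. Leonard, "Distributed cooperative decision making in multi-agent multi-armed bandits," *Automatica*, vol. 125, 2021.

[4] D. Martínez-Rubio, V. Kanade, and P. Rebeschini, "Decentralized cooperative stochastic bandits," in *NeurIPS*, 2019.

[5] Z. Zhu, J. Zhu, J. Liu, and Y. Liu, "Federated bandit: A gossiping approach," arXiv:2010.12763, 2020.

[6] "Distributed multi-agent bandits over Erdős–Rényi random networks," arXiv:2510.22811, 2025.

[7] H. Qiu, M. Zhang, and N. Cesa-Bianchi, "Near-optimal regret for distributed adversarial bandits: A black-box approach," arXiv:2602.06404, 2026.

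[8] M. Xu and D. Klabjan, "Regret lower bounds in multi-agent multi-armed bandit," arXiv:2308.08046, 2023.

[9] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, 1999.

[10] M. Rosenblatt, "A central limit theorem and a strong mixing condition," *Proceedings of the National Academy of Sciences*, vol. 42, 1956.

[11] M. Röckner and F.-Y. Wang, "Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups," *Journal of Functional Analysis*, vol. 185, 2001.

[12] D. Simchi-Levi, Z. Zheng, and F. Zhu, "A simple and optimal policy design for online learning with safety against heavy-tailed risk," in *NeurIPS*, 2022.

[13] S. Muthukrishnan, B. Ghosh, and M. H. Schultz, "First- and second-order diffusive methods for rapid, coarse, distributed load balancing," *Theory of Computing Systems*, vol. 31, 1998.

[14] D. Black, "On the rationale of group decision-making," *Journal of Political Economy*, vol. 56, 1948.
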